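\documentclass[a4paper,11pt,DIV=11,headings=small,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Critical time exponents for observability in $L_p$-spaces and
null-controllability without bounded linear control laws}
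\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $-A$ generate a $C_0$-semigroup on a Banach space $X$, and let $C$ be a bounded
operator from $X$ to a Banach space $Y$. We study the set of exponents $r\in[1,\infty]$
for which
\[
 \dot x(t)=-Ax(t),\qquad y(t)=Cx(t)
\]
satisfies a final state observability estimate in $L_r((0,T);Y)$ for every $T>0$.
If nonempty, this set is an interval containing $\infty$. For $X=Y=L_p$ with
$1<p<\infty$ and $p\neq2$ we show that every such interval occurs. For $p=2$ exactly
those containing $2$ occur. An estimate for one finite $r$ with constant
$O(T^{-1/r}\Phi(T))$, where $\Phi\geq\e$ is nonincreasing, implies estimates for all $r$ if
$\int_0^1\ln\ln\Phi(T)\,\drm T<\infty$. Whenever the integral diverges, a damped transport
equation observed on an open set shows that this implication fails. Finally, we construct
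a Hilbert space system which is null-controllable in every time by bounded controls, but
has no bounded linear, or even uniformly continuous, control law with values in $L_q$ for
any $q>2$. Hence the extension operator which Gallaun, Seifert and Tautenhahn assume in
their treatment of control costs need not exist.
\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be complex Banach spaces, let $-A$ generate a $C_0$-semigroup
$(S_t)_{t\geq0}$ on $X$, and let $C\in\cL(X,Y)$. To the system
\begin{equation}\label{eq:system}
 \dot x(t)=-Ax(t),\quad y(t)=Cx(t),\quad t>0,\qquad x(0)=x_0\in X,
\end{equation}
we attach, for $r\in[1,\infty]$ and $T>0$, the smallest constant $K_r(T)\in[0,\infty]$ in the
final state observability estimate
$\norm{S_Tx_0}_X\leq K_r(T)\norm{y}_{L_r((0,T);Y)}$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
 K_s(T)\leq T^{1/r-1/s}K_r(T),\qquad 1\leq r\leq s\leq\infty .
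\end{equation}
Therefore
\[
 \cR=\{r\in[1,\infty]\colon K_r(T)<\infty\text{ for all }T>0\}
\]
is empty or an interval containing $\infty$. This paper determines which intervals occur.
Under duality, $r=2$ corresponds to square integrable controls and $r=1$ to bounded
controls. A special case is thus the question whether a system that can be steered to zero
arbitrarily fast with finite energy can also be steered to zero with finite amplitude.

Gallaun, Seifert and Tautenhahn \cite[Theorem~2.1]{GST} carried the Lebeau--Robbiano
strategy \cite{LR,Mil} over to Banach spaces. They showed that an uncertainty relation
and a dissipation estimate imply, with some $\beta>0$,
\begin{equation}\label{eq:GST}
 K_r(T)\leq c\,T^{-1/r}\exp(cT^{-\beta}),\qquad T\in(0,1],
\end{equation}
for all $r\in[1,\infty]$ simultaneously; see \cite{BGST,Mar} for later versions. Estimates
with $r=1$ are also known for many parabolic equations and analytic semigroups
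\cite{FZ,PW,AEWZ,WZ}. None of these results separates two values of $r$. We are not
aware of an earlier example on a Hilbert space or a reflexive $L_p$-space, with bounded
$C$, in which $\cR$ is neither empty nor all of $[1,\infty]$.

The exponent enters \cite{GST} a second time, in the discussion of control costs. An
observability estimate says that the map $H\colon y\mapsto S_Tx_0$ is bounded on the
subspace of $L_r((0,T);Y)$ formed by the outputs. In \cite[Lemma~4.5]{GST} it is assumed
that $H$ has an extension $\tilde H$ to the whole space obeying the same bound, and
\cite[Remark~4.7]{GST} verifies this in Hilbert spaces for the exponent $2$. The bound on
the cost can be obtained without $\tilde H$, by a Banach space version of Douglas' lemma
\cite{Car,BGST}. What a bounded extension adds is a control that depends linearly and
continuously on the initial state, and Douglas' lemma does not provide that.

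We show how far both parts of \cite{GST} can be extended. In Section~\ref{sec:criteria} we
prove that one finite exponent yields all exponents if the exponential in \eqref{eq:GST} is
replaced by any nonincreasing function with integrable double logarithm. We also prove
that in Hilbert spaces all $r\geq2$ are equivalent, up to an arbitrarily small loss of time,
whatever the size of the constants. Section~\ref{sec:examples} contains the main examples.
The integral condition cannot be weakened at all. On $L_2$ there is no further restriction
on $\cR$, and on $L_p$ with $p\in(1,\infty)\setminus\{2\}$ there is none beyond
\eqref{eq:holder}. In Section~\ref{sec:control} we treat control systems in Hilbert spaces.
For controls in $L_q$ with $1<q\leq2$ a bounded extension $\tilde H$ always exists. For
$q>2$ it need not exist, and the same integral condition is the exact threshold.

\section{Sufficient criteria for observability with all time exponents}\label{sec:criteria}
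We measure observability constants on the scale suggested by \eqref{eq:GST}. Lebesgue
measure is denoted by $\abs{\cdot}$.

\begin{definition}
A \emph{rate} is a nonincreasing function $\Phi\colon(0,1]\to[\e,\infty)$. The
system~\eqref{eq:system} is \emph{$r$-observable at rate $\Phi$} if there is $c>0$ such that
$K_r(T)\leq c\,T^{-1/r}\Phi(T)$ for all $T\in(0,1]$.
\end{definition}

By \eqref{eq:holder}, this property passes from $r$ to every larger exponent. The next two
theorems go in the opposite direction. The first uses the condition
\begin{equation}\label{eq:L}
 \int_0^1\ln\ln\Phi(T)\,\drm T<\infty. \tag{L}
\end{equation}

\begin{theorem}\label{thm:loglog}
Let $X,Y$ be Banach spaces and $1<s<\infty$. Assume that \eqref{eq:system} is
$s$-observable at a rate satisfying \eqref{eq:L}. Then $K_r(T)<\infty$ for all
$r\in[1,\infty]$ and all $T>0$.
\end{theorem}

\begin{theorem}\label{thm:hilbert}
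Let $X,Y$ be Hilbert spaces, $T,\tau>0$, and $M_\tau=\sup_{t\leq\tau}\norm{S_t}$. Then
\[
 K_2(T+\tau)\leq M_\tau\Bigl(\frac1T+\frac{11}{\tau}\Bigr)^{1/2}K_\infty(T).
\]
In particular, $\cR$ is empty or contains $[2,\infty]$.
\end{theorem}

\begin{remark}\label{rem:criteria}
\begin{enumerate}[(a),wide]
\item\label{it:half} Suppose a Hilbert space system is $s$-observable at rate $\Phi$ for some
$s\in[1,\infty]$. By \eqref{eq:holder} and Theorem~\ref{thm:hilbert} it is $2$-observable at
rate $\Phi(\cdot/2)$. So in Hilbert spaces Theorem~\ref{thm:loglog} holds for $s=\infty$ too.
On the other reflexive $L_p$-spaces it does not; see Theorem~\ref{thm:infty}.
\item Theorem~\ref{thm:loglog} is proved by iterating an interpolation inequality, as in the
telescoping arguments of \cite{Mil,PW,WZ}. For rates as in \eqref{eq:GST} this is routine.
The point of the theorem is that the resulting condition, familiar from Levinson's work
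\cite{Lev}, is optimal. The proof of Theorem~\ref{thm:hilbert} localizes in the frequency
dual to time, in the spirit of \cite{BZ}.
\item Counterexamples cannot be parabolic. For $\psi\in C[0,\tau]$ put
$x_\psi=\int_0^\tau\psi(t)S_tx_0\,\drm t$. The output of $x_\psi$ is bounded on $[0,T]$ by
$\norm{\psi}_\infty\norm{y}_{L_1((0,T+\tau);Y)}$. With $\psi(t)=t/\tau$ we have
$S_\tau x_0=x_{\psi'}-Ax_\psi$. If $AS_\tau$ is bounded, this gives
$K_1(T+2\tau)\leq(\norm{S_\tau}/\tau+\norm{AS_\tau})K_\infty(T)$.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
By \eqref{eq:holder} we only have to treat $r=1$. For $\varrho>1$ and $j\in\N$ let
\begin{equation}\label{eq:times}
 \tau_j=\varrho^{-j}+\abs{\{t\in(0,1]\colon\ln\Phi(t)>\varrho^j\}},\qquad
 t_j=\sum_{i\geq j}\tau_i .
\end{equation}
The measures in \eqref{eq:times} add up to at most $(\ln\varrho)^{-1}\int_0^1\ln\ln\Phi$, so
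$t_j\to0$. If $t_j\leq1$, then $\ln\Phi(\tau_j)\leq\varrho^j$ because $\Phi$ is nonincreasing.
As also $\tau_j^{-1}\leq\varrho^j$, we obtain
\begin{equation}\label{eq:Ktau}
 K_s(\tau_j)\leq c\exp(2\varrho^j).
\end{equation}
Let $\theta=1-1/s$ and take $\varrho\in(1,1/\theta)$. Fix $k$ with $t_k\leq\min\{T,1\}$, and put
$M=\sup_{t\leq1}\norm{S_t}$ and $N=\norm{y}_{L_1((0,T);Y)}$. For $j\geq k$ we have
$\norm{y(t)}\leq M\norm C\norm{x(t_{j+1})}$ on $(t_{j+1},t_j)$. Hence
\[
 \norm{x(t_j)}\leq K_s(\tau_j)\norm{y}_{L_s((t_{j+1},t_j);Y)}
 \leq D_jN^{1-\theta}\norm{x(t_{j+1})}^\theta,\qquad D_j=c'\exp(2\varrho^j),
\]
with $c'\geq1$ independent of $j$ and $x_0$. After $n$ steps,
\[
 \norm{x(t_k)}\leq\Bigl(\prod_{i=0}^{n-1}D_{k+i}^{\theta^i}\Bigr)
 N^{1-\theta^n}(M\norm{x_0})^{\theta^n}.
\]
The product converges since $\theta\varrho<1$. We let $n\to\infty$ and apply $S_{T-t_k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
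Let $\psi(\sigma)=\sin(\pi\sigma/\tau)$ on $[0,\tau]$ and $\psi=0$ elsewhere. For $\lambda\in\R$
and $t\in[0,T]$ put
\[
 x_\lambda=\int_0^\tau\psi(\sigma)\e^{-\ii\lambda\sigma}S_\sigma x_0\,\drm\sigma,\qquad
 g_\lambda(t)=\int_0^{T+\tau}\psi(\sigma-t)\e^{-\ii\lambda\sigma}y(\sigma)\,\drm\sigma .
\]
Then $CS_tx_\lambda=\e^{\ii\lambda t}g_\lambda(t)$. The maximum of $\norm{g_\lambda}^2$ on
$[0,T]$ is at most its mean value plus $2\int_0^T\norm{g_\lambda}\norm{g_\lambda'}$. Thus
\[
 \norm{S_Tx_\lambda}^2\leq K_\infty(T)^2\int_0^T
 \Bigl(\Bigl(\frac1T+\frac1\tau\Bigr)\norm{g_\lambda(t)}^2+\tau\norm{g_\lambda'(t)}^2\Bigr)\drm t .
\]
We integrate over $\lambda$ and use Plancherel's theorem in $X$ and in $Y$. Since
$\norm{\psi'}_2=\pi\norm\psi_2/\tau$, the result is
\[
 \int_0^\tau\psi(\sigma)^2\norm{S_{T+\sigma}x_0}^2\drm\sigma
 \leq K_\infty(T)^2\Bigl(\frac1T+\frac{1+\pi^2}\tau\Bigr)
 \norm\psi_2^2\,\norm y_{L_2((0,T+\tau);Y)}^2 .
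\]
The left-hand side is at least $M_\tau^{-2}\norm\psi_2^2\norm{S_{T+\tau}x_0}^2$.
\end{proof}

\section{Sharpness of the criteria and critical exponents in $L_p$}\label{sec:examples}
In this section $L_p=L_p(0,\infty)$, with norm $\norm\cdot_p$. The first example is the damped
transport equation
\begin{equation}\label{eq:transport}
 \partial_t\varphi=\partial_\xi\varphi-V(\xi)\varphi,\qquad y=\1_E\varphi,\qquad t,\xi>0,
\end{equation}
whose solution is $\varphi(t,\xi)=\exp(-\int_\xi^{\xi+t}V)\,\varphi(0,\xi+t)$. We say that a system
\emph{realizes} a set $R\subset[1,\infty]$ \emph{at rate $\Phi$} if it is $r$-observable at rate
$\Phi$ for each $r\in R$, while $K_r(T)=\infty$ for all $r\notin R$ and all $T>0$. In this case
$\cR=R$.

\begin{theorem}\label{thm:transport}
Let $1<p<\infty$, let $R\subset[1,\infty]$ be an interval containing $[p,\infty]$, and let $\Phi$ be
a rate violating \eqref{eq:L}. Then there are a smooth function $V\geq0$ on $[0,\infty)$ and an
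open set $E$ of finite measure such that the system~\eqref{eq:transport} in $L_p$ realizes $R$
at rate $\Phi$.
\end{theorem}

\begin{theorem}\label{thm:Lp}
Let $1<p<\infty$ with $p\neq2$, let $R\subset[1,\infty]$ be an interval containing $\infty$, and
let $\Phi$ be a rate violating \eqref{eq:L}. Then there are a bounded $C_0$-semigroup on $L_p$
and $C\in\cL(L_p)$ which realize $R$ at rate $\Phi$.
\end{theorem}

\begin{theorem}\label{thm:infty}
Let $1<p<\infty$ with $p\neq2$. Then there are $c\geq1$, a bounded $C_0$-semigroup on $L_p$,
and $C\in\cL(L_p)$ which realize $\{\infty\}$ at rate $\exp(cT^{-3})$.
\end{theorem}

Theorem~\ref{thm:transport} with $p=2$ and $R=[\min\{s,2\},\infty]$ shows that
Theorem~\ref{thm:loglog} fails for every $s$ and every rate violating \eqref{eq:L}, even for
contraction semigroups on $L_2$. Theorems~\ref{thm:hilbert}, \ref{thm:transport} and
\ref{thm:Lp} list all nonempty sets $\cR$ for $X=Y=L_p$.

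For Theorems~\ref{thm:Lp} and \ref{thm:infty} we use the standard isomorphisms
$L_p\oplus L_p\cong L_p\oplus L_2\cong L_p$ and the following result. It continues
Rosenthal's work \cite{Ros}; see \cite[Section~8]{JMST} or \cite[Theorem~2.f.1]{LT}.

\begin{theorem}[Johnson--Maurey--Schechtman--Tzafriri]\label{thm:JMST}
Let $J\subset(0,\infty)$ be a nonempty open interval. If $2<p<\infty$, then
$L_p(J)\cap L_2(J)\cong L_p$. If $1<p<2$, then $L_p(J)+L_2(J)\cong L_p$.
\end{theorem}

All examples share one mechanism. The state travels through a chain of short intervals. In
each of them it is observed during a brief flash, and it is strongly damped immediately
afterwards. The damping is strong enough to compensate for the brevity of the flash in one
$L_r$-norm, but not in a weaker one. Failure of \eqref{eq:L} allows the chain to have infinite
length.

The chain is described by positive sequences $(h_n)$, $(w_n)$, $(W_n)$, $n\in\N$. We put $w_0=1$
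and
\[
 u_n=2^nw_{n-1}/h_n ,
\]
and we consider the following properties.
\begin{enumerate}[(S1)]
\item $(h_n)$ is nonincreasing, $h_1\leq1/5$, $h_n\to0$, and $\sum_nh_n=\infty$. Moreover,
$(w_n)_{n\geq0}$ is nondecreasing and $1\leq W_n\leq\Phi(4h_n)$.
\item $w_n\geq2^nu_n$ for large $n$, and $\ln w_n=o(\ln W_n)$.
\item $\ln u_n=o(\ln w_n)$.
\end{enumerate}

\begin{lemma}\label{lem:scales}
If the rate $\Phi$ violates \eqref{eq:L}, there are sequences satisfying \textup{(S1)--(S3)}.
\end{lemma}

\begin{proof}
The numbers $\mu_k=\abs{\{\ln\ln\Phi>k\}}$ are positive and nonincreasing, tend to zero, and
have infinite sum. By monotonicity, the sum is infinite along every infinite arithmetic
progression. We concatenate sufficiently long finite progressions with differences
$1,2,3,\dots$, and then delete all $k$ with $\mu_k<k^{-2}$. This leaves integers
$1\leq k_1<k_2<\dots$ with
\[
 k_n-k_{n-1}\to\infty,\qquad\sum_n\mu_{k_n}=\infty,\qquad\mu_{k_n}\geq k_n^{-2}.
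\]
Put $k_0=0$, $h_n=\mu_{k_n}/5$, $W_n=\exp(\e^{k_n})$, and $w_n=\exp(\e^{(k_n+k_{n-1})/2})$.
Since $4h_n<\mu_{k_n}$, we have $\Phi(4h_n)>W_n$, which gives (S1). As the gaps tend to
infinity, $\ln w_n=o(\ln W_n)$ and $\ln w_{n-1}=o(\ln w_n)$. Moreover,
$\ln(2^n/h_n)=O(k_n)=o(\ln w_n)$. This proves (S3), and the first part of (S2) follows from
$2^n\leq u_n$.
\end{proof}

Until further notice we assume only (S1) and (S2). Let $\xi_0=0$,
$\xi_n=2(h_1+\dots+h_n)$, and $I_n=(\xi_n-h_n,\xi_n)$. Fix a smooth nondecreasing function
$w$ on $[0,\infty)$ with $w(0)=1$ and $w=w_n$ on $I_n$. For $1<b<\infty$ let $L_b(w)$ be the
space with norm $\norm{wf}_b$. The left shift
\[
 S_tf=f(\cdot+t)
\]
is a $C_0$-semigroup of contractions on $L_b(w)$. The substitution $\varphi=wf$ turns it into
the semigroup of \eqref{eq:transport} with $V=w'/w$. For measurable $m\geq0$ and
$1\leq r\leq b$, Minkowski's integral inequality gives
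\begin{equation}\label{eq:mink}
 \Bigl(\int_T^\infty\abs{f(\xi)}^b\norm m_{L_r(\xi-T,\xi)}^b\,\drm\xi\Bigr)^{1/b}
 \leq\norm{mS_{(\cdot)}f}_{L_r((0,T);L_b)} .
\end{equation}

The observation set has two parts. The first one serves for very short times:
\[
 F=\bigcup_{n\in\N}F_n,\qquad
 F_n=(0,\xi_n)\cap\bigcup_{j\geq0}\bigl(jh_{n+1},(j+W_n^{-1})h_{n+1}\bigr).
\]
Since $\abs{F_n}\leq n/W_n$ and $w\leq w_n$ on $F_n$, (S2) implies
\begin{equation}\label{eq:F}
 w\1_F\in L_r\quad\text{for all }r\in[1,\infty).
\end{equation}
The second part consists of open \emph{windows} $E_n\subset I_n$. They come with numbers
$e_n\in(0,h_n]$, and both will be chosen later. We write
\[
 E=F\cup\bigcup_nE_n,\qquad E_n^*=E_n+(-e_n,e_n).
\]
For $0<T\leq4h_1$ let $l=l(T)$ be the largest index with $T\leq4h_l$. Note that $l(T)\to\infty$
as $T\to0$. For $n>l$ put $G_n=[\xi_n,\xi_{n-1}+T]$. Then
\begin{equation}\label{eq:cross}
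 I_n\subset(\xi-T,\xi)\subset(0,\infty)\quad\text{for all }\xi\in G_n .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $f\in L_b(w)$.
\begin{enumerate}[(a)]
\item For $0<T\leq4h_1$ we have
\[
 \norm{wS_Tf}_b\leq\frac{4\Phi(T)}T\int_0^T\norm{w\1_FS_tf}_b\,\drm t
 +\sup_{n>l}u_nh_n\norm f_{L_b(G_n)} .
\]
\item Let $r<\infty$ and $T>0$. There is $c_{r,T}$, independent of $f$, with
$\norm{w\1_FS_{(\cdot)}f}_{L_r((0,T);L_b)}\leq c_{r,T}\norm f_b$. If $f$ is supported in an
interval $J$, and $\abs J\leq e_n$ whenever $E_n$ meets $J-[0,T]$, then
\[
 \norm{w\1_ES_{(\cdot)}f}_{L_r((0,T);L_b)}
 \leq\Bigl(c_{r,T}+\sum_nw_n\abs{E_n^*}^{1/r}\Bigr)\norm f_b .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left-hand side is the norm of $w(\cdot-T)f$ in $L_b(T,\infty)$. For $n>l$ we have
$\xi_n-\xi_{n-1}<T/2$, hence $G_n\supset[\xi_n,\xi_{n+1}]$. On $G_n$ we have
$w(\cdot-T)\leq w_{n-1}=2^{-n}u_nh_n$. So the contribution of $[\xi_{l+1},\infty)$ is bounded by
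the supremum.

If $T<\xi<\xi_{l+1}$, then $(\xi-T,\xi-T/2)$ lies in $(0,\xi_l)$ and is longer than the period
$h_{l+1}$ of $F_l$. It therefore meets $F_l$ in a set of measure at least
$T/(4W_l)\geq T/(4\Phi(T))$. Thus
$w(\xi-T)\leq4\Phi(T)T^{-1}\norm{w\1_F}_{L_1(\xi-T,\xi)}$, and we apply \eqref{eq:mink} with $r=1$.

(b) For $r\geq b$, Minkowski's inequality bounds the first norm by $\norm{w\1_F}_r\norm f_b$,
and we use \eqref{eq:F}. The case $r<b$ follows by H\"older's inequality. Finally,
$\norm{w\1_{E_n}S_tf}_b\leq w_n\norm f_b$, and this norm vanishes outside a set of times of
measure $\abs{E_n^*}$.
\end{proof}

\begin{lemma}\label{lem:windows}
Assume also \textup{(S3)}. Let $D\geq1$, and let $R\subset[1,\infty]$ be an interval containing
$\infty$. Then there is a summable sequence $e_n\in(0,h_n]$ such that
\[
 w_ne_n^{1/r}\geq u_n^D\ \text{ for large $n$, if }r\in R,\qquad
 \sum_nw_ne_n^{1/r}<\infty\ \text{ if }r\notin R .
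\]
\end{lemma}

\begin{proof}
For finite $s$, take $e_n=(u_n^D/w_n)^s$ if $R=[s,\infty]$, and $e_n=(u_nw_n)^{-s}$ if
$R=(s,\infty]$. At $r=s$ the quantity $w_ne_n^{1/r}$ equals $u_n^D$ in the first case and
$1/u_n\leq2^{-n}$ in the second. For $r\neq s$ it equals $w_n^{1-s/r+o(1)}$. If $R=\{\infty\}$, take
$e_n=1/W_n$. The assertions now follow from (S2) and (S3). In all cases
$e_n\leq w_n^{-1+o(1)}$, so $e_n\leq1/u_n\leq2^{-n}h_n$ for large $n$. We decrease the remaining
finitely many terms if necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
We use Lemma~\ref{lem:scales}, Lemma~\ref{lem:windows} with $D=1$, and the windows
$E_n=(\xi_n-e_n,\xi_n)$. Then $E$ is open and has finite measure. Let $b=p$. In terms of
$f=\varphi(0,\cdot)/w$ the output is $y(t)=w\1_ES_tf$.

Let $r\in R$ with $r\leq p$. By \eqref{eq:mink} and \eqref{eq:cross},
$w_ne_n^{1/r}\norm f_{L_p(G_n)}\leq\norm y_{L_r((0,T);L_p)}$ for $n>l$. If $T$ is small, then
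$w_ne_n^{1/r}\geq u_n$ for all these $n$, and Lemma~\ref{lem:basic}(a) yields
$K_r(T)\leq4T^{-1/r}\Phi(T)+1$. For a contraction semigroup $K_r$ is nonincreasing, so the
system is $r$-observable at rate $\Phi$. Exponents $r>p$ are covered by \eqref{eq:holder}.

Let $r\notin R$ and $T>0$. Given $\zeta>0$, choose $f$ with $\norm f_p=1$ supported in
$(\zeta+T,\zeta+T+\omega)$, where $\omega$ is so small that Lemma~\ref{lem:basic}(b) applies. As
$\abs{E_n^*}=3e_n$, the $L_r$-norm of the output is bounded independently of $\zeta$. But
$\norm{wS_Tf}_p\geq w(\zeta)\to\infty$ as $\zeta\to\infty$. Hence $K_r(T)=\infty$.
\end{proof}

For $r>b$ inequality \eqref{eq:mink} is not available, and the windows control only
concentrated states. If $p\neq2$, we can detect the other states by a second Lebesgue norm.
We again assume only (S1) and (S2), and we put
\[
 a=\min\{p,2\},\qquad b=\max\{p,2\},\qquad D=1+\frac b{b-a}.
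\]
Divide $\N$ into consecutive finite groups such that, for the $j$th group, the union of the
intervals $(\xi_{n-1},\xi_n]$ has length at least $j$. We call these unions \emph{blocks}. If
$n^*$ is the largest element of the group of $n$, let
\[
 \omega_n=\tfrac12\min\{e_1,\dots,e_{n^*}\},\qquad\sigma_n=\omega_n/u_n,\qquad
 v_n=\omega_n^{1/b-1/a}.
\]
The function $v$ equal to $v_n$ on $(\xi_{n-1},\xi_n]$ is nondecreasing and constant on blocks.
Define
\[
 \Pi_nf(\xi)=\frac1{\sigma_n}\int_\xi^{\xi+\sigma_n}f,\qquad
 Qf=\sum_nu_n\1_{I_n}(f-\Pi_nf).
\]
Each $\Pi_n$ commutes with the shift. The operator $Q\colon L_b(w)\to L_b$ has norm at most
$2\sum_nu_n/w_n<\infty$. Let
\[
\begin{aligned}
 X&=L_b(w),&Z&=L_b(w)+L_a(v)&&\text{if }p<2,\\
 X&=L_b(w)\cap L_a(v),\quad&Z&=L_a(v)&&\text{if }p>2 .
\end{aligned}
\]
The \emph{enlarged system} consists of the shift on $X$, which is a $C_0$-semigroup of
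contractions, and the bounded operator
\[
 Cf=(w\1_Ef,\ Qf,\ f)\in Y=L_b\oplus L_b\oplus Z ,
\]
where $Y$ carries the sum of the three norms.

\begin{lemma}\label{lem:enlarged}
Consider the enlarged system, let $r\in[1,\infty]$, and write
$N=\norm{CS_{(\cdot)}f}_{L_r((0,T);Y)}$ for $f\in X$.
\begin{enumerate}[(a)]
\item Let $T\leq4h_1$, $n>l$, and $w_n\geq u_n$. If $G\subset G_n$ is measurable and
\begin{equation}\label{eq:flat}
 \norm f_{L_b(\xi,\xi+\sigma_n)}\leq2Nu_n^{-D}\quad\text{for all }\xi\in G,
\end{equation}
then $u_nh_n\norm f_{L_b(G)}\leq5N$.
\item If $\sup_{n>l}u_nh_n\norm f_{L_b(G_n)}\leq8N$ for all small $T$ and all $f\in X$, then the
system is $r$-observable at rate $\Phi$.
\item If $r<\infty$ and $\sum_nw_n\abs{E_n^*}^{1/r}<\infty$, then $K_r(T)=\infty$ for all $T>0$.
\item If the system realizes a set $R$ at rate $\Phi$, then so does a system with a bounded
$C_0$-semigroup on $L_p$ and an observation operator in $\cL(L_p)$.
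\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $T\leq1$, the $L_1$-norm of the output is at most $N$. We apply \eqref{eq:mink} with
exponent $1$ to $m=u_n\1_{I_n}$ and the function $f-\Pi_nf$. By \eqref{eq:cross} this gives
\begin{equation}\label{eq:rough}
 u_nh_n\norm{f-\Pi_nf}_{L_b(G_n)}\leq N .
\end{equation}
There is $t\in(0,h_n)$ with $\norm{S_tf}_Z\leq N/h_n$. To the right of $\xi_n-t$ we have
$w\geq w_n$ and $v\geq v_n$. Hence on $(\xi_n,\infty)$ we can write $f=f_1+f_2$ with
\[
 \norm{f_1}_b\leq\frac{2N}{h_nw_n},\qquad\norm{f_2}_a\leq\frac{2N}{h_nv_n}.
\]
By \eqref{eq:flat}, $\abs{\Pi_nf}\leq\lambda:=2N\sigma_n^{-1/b}u_n^{-D}$ on $G$. Therefore
$\abs{\Pi_nf}\leq\abs{\Pi_nf_1}+\min\{\abs{\Pi_nf_2},\lambda\}$ on $G$. With $\vartheta=1-a/b$ we have
$v_n^{-a/b}=\omega_n^{\vartheta/b}$ and $(D-1)\vartheta=1$. It follows that
\[
 \norm{\Pi_nf}_{L_b(G)}\leq\norm{f_1}_b+\norm{f_2}_a^{a/b}\lambda^\vartheta
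 \leq\frac{2N}{h_n}\Bigl(\frac1{w_n}+u_n^{\vartheta/b-D\vartheta}\Bigr)\leq\frac{4N}{h_nu_n}.
\]
We add \eqref{eq:rough}.

(b) For small $T$, Lemma~\ref{lem:basic}(a) bounds $\norm{wS_Tf}_b$ by $(4T^{-1/r}\Phi(T)+8)N$.
If $p>2$, the norm of $X$ has the second part $\norm{vS_Tf}_a$. It is at most
$\norm{vS_tf}_a$ for each $t\leq T$, hence at most $T^{-1/r}N$. Larger $T$ are covered by the
monotonicity of $K_r$.

(c) Let $(\zeta-1,\zeta+T+1)$ lie in one block, which is possible for arbitrarily large $\zeta$.
Let $\omega$ be the value of $\omega_n$ on this block. Fix $\phi\in C_{\mathrm c}^\infty(0,1)$ with
$\norm\phi_b=1$, and put
\[
 f(\xi)=\omega^{-1/b}\phi\bigl((\xi-\zeta-T)/\omega\bigr).
\]
For $t\in[0,T]$ we have $\norm{S_tf}_Z\leq\norm{vS_tf}_a=\norm\phi_a$. As all $\sigma_n\leq1$, the
function $QS_tf$ vanishes outside the block. Inside the block it is supported in an interval
of length $2\omega$, and it is bounded by
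$u_n\sigma_n\norm{f'}_\infty=\omega^{-1/b}\norm{\phi'}_\infty$. Thus
$\norm{QS_tf}_b\leq2\norm{\phi'}_\infty$. Lemma~\ref{lem:basic}(b) applies to the first component.
So $N$ is bounded independently of $\zeta$, whereas $\norm{S_Tf}_X\geq w(\zeta)\to\infty$.

(d) Put $\rho=(w^b/v^a)^{1/(b-a)}$ and $m=(w/\rho)^b=(v/\rho)^a$. Multiplication by $\rho$ maps
$L_b(w)$ and $L_a(v)$ isometrically onto the spaces $L_b$ and $L_a$ of the single measure
$m\,\drm\xi$. The variable $\int_0^\xi m$ turns this measure into Lebesgue measure on an interval.
By Theorem~\ref{thm:JMST}, each of $X$ and $Z$ is isomorphic to $L_p$ or to $L_2$. Hence
$X\oplus L_p\cong Y\oplus L_p\cong L_p$. On the additional summand we let the semigroup and the
observation operator be the identity. This does not decrease $K_r(T)$, and it increases it by
at most $T^{-1/r}$. Isomorphisms change $K_r(T)$ by constant factors only.
\end{proof}

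\begin{proof}[Proof of Theorem~\ref{thm:Lp}]
We use Lemmas~\ref{lem:scales} and \ref{lem:windows}, the windows $E_n=(\xi_n-e_n,\xi_n)$, and
the enlarged system. Let $r\in R$, $n>l$, and $\xi\in G_n$. By \eqref{eq:cross}, the times
$t\in(0,T)$ with $(\xi-t,\xi-t+\sigma_n)\subset E_n$ form a set of measure
$e_n-\sigma_n\geq e_n/2$. Hence
\[
 w_ne_n^{1/r}\norm f_{L_b(\xi,\xi+\sigma_n)}\leq2N .
\]
For small $T$ this implies \eqref{eq:flat} with $G=G_n$ for all $n>l$. By parts (a) and (b) of
Lemma~\ref{lem:enlarged}, the system is $r$-observable at rate $\Phi$. Part (c) applies to all
$r\notin R$, and part (d) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infty}]
Let $h_n=1/(5n)$, $w_n=2^nu_n=5n4^nw_{n-1}$, and $W_n=w_n^n$. Then $W_n\leq\exp(cn^3)$ for some
$c\geq1$. So (S1) and (S2) hold with $\Phi(T)=\exp(cT^{-3})$. Property (S3) fails, and we make up
for it by windows that can catch many points at the same instant. Choose integers
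$k_n\geq u_n^{Db}$ and numbers $\delta_n\in(0,h_n/10]$ with $6k_n\delta_n\leq1/W_n$. Put
\[
 e_n=\delta_n^{k_n+1},\qquad
 E_n=I_n\cap\bigcup_{i=1}^{k_n}\bigl(\delta_n^i\Z+(-2\delta_n^{i+1},2\delta_n^{i+1})\bigr).
\]
Each $i$ contributes at most $(h_n\delta_n^{-i}+2)\,6\delta_n^{i+1}\leq6\delta_n$ to $\abs{E_n^*}$.
Thus $\abs{E_n^*}\leq1/W_n$, and Lemma~\ref{lem:enlarged}(c) applies to every finite $r$.

Now let $r=\infty$, $T\leq4h_1$, and $n>l$. Let $J\subset G_n$ be an interval of length at most
$h_n/2$, and let $\eta_1,\dots,\eta_{k_n}\in J$. Start with the time $t$ for which $J-t$ and $I_n$
have the same midpoint. For $i=1,\dots,k_n$ in turn, change $t$ by at most $\delta_n^i/2$ so that
$\eta_i-t\in\delta_n^i\Z$. All changes add up to at most $\delta_n$, and those after step $i$ to at
most $\delta_n^{i+1}$. In the end $(\eta_i-e_n,\eta_i+e_n)-t\subset E_n$ for every $i$, and $t\in(0,T)$
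by \eqref{eq:cross}. As the output is continuous in time,
\begin{equation}\label{eq:catch}
 \norm f_{L_b(\bigcup_i(\eta_i-e_n,\eta_i+e_n))}\leq N/w_n .
\end{equation}
Let $\Omega$ be the set of $\xi\in J$ with $\norm f_{L_b(\xi,\xi+\sigma_n)}>k_n^{-1/b}N/w_n$. By
\eqref{eq:catch}, $\Omega$ does not contain $k_n$ points with mutual distances at least $\sigma_n$.
So $\Omega$ is covered by fewer than $k_n$ intervals of radius $\sigma_n$ with centres in $J$. A
second application of \eqref{eq:catch} gives $\norm f_{L_b(\Omega)}\leq N/w_n$.

We cover $G_n$ by at most $3/h_n$ such intervals $J$ and remove the corresponding sets $\Omega$.
The remaining set $G$ satisfies \eqref{eq:flat} by the choice of $k_n$. By
Lemma~\ref{lem:enlarged}(a),
\[
 u_nh_n\norm f_{L_b(G_n)}\leq5N+3Nu_n/w_n\leq8N .
\]
We conclude with parts (b) and (d) of that lemma.
\end{proof}

\section{Null-controllability and linear control laws}\label{sec:control}
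Let $X$ and $U$ be Hilbert spaces, let $-A$ generate the $C_0$-semigroup $(S_t)_{t\geq0}$ on $X$,
and let $B\in\cL(U,X)$. The mild solution of
\begin{equation}\label{eq:control}
 \dot x(t)=-Ax(t)+Bu(t),\qquad x(0)=x_0,
\end{equation}
satisfies $x(T)=S_Tx_0+\mathcal B^Tu$ with $\mathcal B^Tu=\int_0^TS_{T-t}Bu(t)\,\drm t$. Throughout,
$q\in(1,\infty]$ and $r\in[1,\infty)$ are conjugate exponents, and $K_r(T)$ refers to the adjoint
system, whose output map is $\Psi x=B^*S^*_{(\cdot)}x$. The system~\eqref{eq:control} is called
null-controllable in time $T$ via $L_q((0,T);U)$ if for every $x_0$ some $u$ in this space achieves
$x(T)=0$. This holds if and only if $K_r(T)<\infty$; see \cite{Vie,YLC} and
\cite[Theorem~4.2]{GST}. Theorem~\ref{thm:transport} with $p=2$ and $R=[2,\infty]$ therefore has
the following consequence.

\begin{corollary}
There are a smooth function $V\geq0$ on $[0,\infty)$ and an open set $E\subset(0,\infty)$ such that
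the system
\[
 \partial_tz+\partial_\xi z+V(\xi)z=\1_Eu,\qquad z(t,0)=0,\qquad z(0,\cdot)\in L_2(0,\infty),
\]
is null-controllable via $L_2((0,T);L_2(E))$ for every $T>0$, but is not null-controllable via
$L_q((0,T);L_2(E))$ for any $q>2$ and any $T>0$.
\end{corollary}

A \emph{control law in time $T$ via $L_q$} is a map $\Lambda\colon X\to L_q((0,T);U)$ with
$S_Tx+\mathcal B^T\Lambda(x)=0$ for all $x\in X$. The space $L_q((0,T);U)$ is the dual of
$L_r((0,T);U)$, and
\begin{equation}\label{eq:adjoint}
 \langle\mathcal B^Tu,x\rangle=\int_0^T\langle u(T-t),(\Psi x)(t)\rangle\,\drm t .
\end{equation}
Consequently, a bounded linear control law exists if and only if there is
\begin{equation}\label{eq:H}
 \tilde H\in\cL(L_r((0,T);U),X)\quad\text{with}\quad\tilde H\Psi=S_T^* .
\end{equation}
The two are related by $(\Lambda x)(t)=-(\tilde H^*x)(T-t)$ and have the same norm. The operator
$\tilde H$ is the extension from \cite[Lemma~4.5]{GST}, except that we do not prescribe its norm.

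\begin{theorem}\label{thm:linear}
Let $X,U$ be Hilbert spaces and $T>0$.
\begin{enumerate}[(a)]
\item Let $1<q\leq2$, and let \eqref{eq:control} be null-controllable in time $T$ via
$L_q((0,T);U)$. Then there is a linear control law in time $T$ via $L_q$ of norm at most
$c_qK_r(T)$, where $c_q$ depends only on $q$.
\item Let the adjoint system be $s$-observable for some $s\in[1,\infty]$ at a rate satisfying
\eqref{eq:L}. Then there is a bounded linear control law in time $T$ via $L_\infty$.
\end{enumerate}
\end{theorem}

The next theorem shows that neither the range of $q$ in (a) nor the condition on the rate in
(b) can be improved.

\begin{theorem}\label{thm:nonlinear}
Let $\Phi$ be a rate violating \eqref{eq:L}. There is a system \eqref{eq:control} with separable
Hilbert spaces $X,U$ and a contraction semigroup such that:
\begin{enumerate}[(a)]
\item The adjoint system is $1$-observable at rate $\Phi$. In particular, \eqref{eq:control} is
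null-controllable via $L_\infty((0,T);U)$ in every time $T>0$.
\item For no $T>0$ and no $q\in(2,\infty]$ is there a uniformly continuous control law in time $T$
via $L_q$. In particular, \eqref{eq:H} has no solution for $1\leq r<2$.
\end{enumerate}
\end{theorem}

We need two results from the geometry of Banach spaces. The first is Maurey's extension
theorem \cite{Mau}, applied to the type~$2$ space $L_r((0,T);U)$. The second is Kashin's theorem
\cite{Kas} in the form given in \cite[Lecture~4]{Bal}. The phenomenon behind
Theorem~\ref{thm:nonlinear} is that Hilbertian subspaces of $L_r$, $r<2$, can be badly
complemented; cf.\ \cite{BDGJN}.

\begin{theorem}[Maurey]\label{thm:maurey}
Let $2\leq r<\infty$ and let $X,U$ be Hilbert spaces. Every bounded operator from a subspace of
$L_r((0,T);U)$ to $X$ extends to the whole space, with its norm increased by at most a factor
depending only on $r$.
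\end{theorem}

\begin{theorem}[Kashin]\label{thm:kashin}
There is $\kappa>0$ such that for every $d\in\N$ there are unit vectors
$\phi_1,\dots,\phi_{2d}\in\R^d$ with
$\sum_{k=1}^{2d}\abs{\langle z,\phi_k\rangle}\geq\kappa\sqrt d\,\norm z$ for all $z\in\R^d$.
\end{theorem}

In both proofs below, $(S_t)$ and $C$ denote the semigroup and the observation operator of the
adjoint system, unless stated otherwise. Thus we look for $\tilde H$ with $\tilde Hy=S_Tx_0$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(a) Apply Theorem~\ref{thm:maurey} to the map $y\mapsto S_Tx_0$, which has norm $K_r(T)$.

(b) By Remark~\ref{rem:criteria}\ref{it:half} we may assume $s=2$. We use \eqref{eq:times} with
$\varrho=3/2$. By \eqref{eq:Ktau} there is $k$ with $t_k\leq\min\{T,1\}$ and
$K_2(\tau_j)\leq\exp(3\varrho^j)$ for all $j\geq k$. Let $\Psi_j\colon X\to L_2((0,\tau_j);U)$ be the
output map. Orthogonal projection onto the closure of its range gives $H_j$ with
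$S_{\tau_j}=H_j\Psi_j$ and $\norm{H_j}\leq\exp(3\varrho^j)$. We apply Tikhonov regularization:
\[
 \varepsilon_j=\exp(-9\varrho^j),\qquad
 N_j=H_j\Psi_j(\Psi_j^*\Psi_j+\varepsilon_j^2)^{-1},\qquad R_j=\varepsilon_j^2N_j .
\]
By the spectral theorem, $\norm{N_j}\leq\norm{H_j}/\varepsilon_j\leq\exp(12\varrho^j)$, and so
$\norm{R_j}\leq\exp(-6\varrho^j)$. Moreover, $S_{\tau_j}=N_j\Psi_j^*\Psi_j+R_j$. We apply this identity
to $x(t_{j+1})$ for $j=k,k+1,\dots$ and use $\norm{R_k\cdots R_j}\to0$. The result is
\[
 x(t_k)=\sum_{j\geq k}R_k\cdots R_{j-1}N_j\int_{t_{j+1}}^{t_j}S^*_{t-t_{j+1}}C^*y(t)\,\drm t .
\]
Since $\sum_{i=k}^{j-1}\varrho^i=2(\varrho^j-\varrho^k)$, we have
$\norm{R_k\cdots R_{j-1}N_j}\leq\exp(12\varrho^k)$ for all $j\geq k$. The right-hand side is therefore
a bounded linear function of $y\in L_1((0,T);U)$. Composing it with $S_{T-t_k}$ gives $\tilde H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
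We first transfer Theorem~\ref{thm:kashin} to $\ell_2$. Given $d$, split $z\in\ell_2$ into
consecutive pieces $z_1,z_2,\dots\in\C^d$, and let $\Gamma^d_kz=(\langle z_j,\phi_k\rangle\phi_k)_j$.
Consider the random vector
$\eta=\sum_j(\gamma_j\operatorname{Re}z_j+\gamma_j'\operatorname{Im}z_j)$ in $\R^d$, with independent
standard Gaussian variables $\gamma_j,\gamma_j'$. It satisfies
\[
 \mathbb E\abs{\langle\eta,\phi_k\rangle}=\sqrt{2/\pi}\,\norm{\Gamma_k^dz},\qquad
 \mathbb E\norm\eta\geq\Bigl(\sum_{i=1}^d(\mathbb E\abs{\eta_i})^2\Bigr)^{1/2}=\sqrt{2/\pi}\,\norm z .
\]
Taking expectations in Theorem~\ref{thm:kashin}, we obtain
\begin{equation}\label{eq:kashin}
 \sum_{k=1}^{2d}\norm{\Gamma_k^dz}\geq\kappa\sqrt d\,\norm z,\qquad z\in\ell_2 .
\end{equation}
If $d$ divides $m$, the orthogonal projection $\Gamma_k^d$ leaves the space $\C^m$ of the first $m$
coordinates invariant and has rank $m/d$ there.

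Take the sequences from Lemma~\ref{lem:scales}, and let $d_n=\lceil(w_n/u_n)^2\rceil$. Divide $I_n$
into $2d_n$ intervals $I_{n,k}$ of equal length. Put $\Gamma(\xi)=\Gamma_k^{d_n}$ on $I_{n,k}$ and
$\Gamma(\xi)=0$ elsewhere. Let $X$ be the $\ell_2$-valued version of $L_2(w)$ with the left shift,
and let
\[
 Cf=(w\1_Ff,\ w\Gamma f)\in U=L_2((0,\infty);\ell_2)^2 .
\]
The control system is the adjoint of this system.

(a) Let $T$ be small, $n>l$, and $\xi\in G_n$. Then $\sqrt{d_n}\leq2w_n/u_n$. By \eqref{eq:cross}
and \eqref{eq:kashin},
\[
 \int_0^T\norm{(w\Gamma)(\xi-t)f(\xi)}\,\drm t
 \geq\frac{w_nh_n}{2d_n}\,\kappa\sqrt{d_n}\,\norm{f(\xi)}\geq\frac\kappa4u_nh_n\norm{f(\xi)} .
\]
Minkowski's inequality gives
$u_nh_n\norm f_{L_2(G_n;\ell_2)}\leq4\kappa^{-1}\norm y_{L_1((0,T);U)}$. We apply
Lemma~\ref{lem:basic}(a) to the scalar function $\norm{f(\cdot)}$ and find
$K_1(T)\leq4\Phi(T)/T+4/\kappa$ for small $T$. As $K_1$ is nonincreasing, (a) follows.

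(b) Suppose first that $\tilde H$ exists for some $T>0$ and $r\in[1,2)$. Let $\zeta>0$, choose $n_0$
with $\xi_{n_0}\geq\zeta+T+1$, and let $m=d_1\cdots d_{n_0}$. Take a scalar function $\chi$ with
$\norm\chi_2=1$ supported in $(\zeta+T,\zeta+T+\omega)$, where $\omega\leq\abs{I_{n,k}}$ for all
$n\leq n_0$. Define operators from $\C^m$ to $L_r((0,T);U)$ by
\[
 (J_0z)(t)=\bigl(w\1_F(S_t\chi)z,\ 0\bigr),\qquad
 (J_{n,k}z)(t)=\bigl(0,\ w_n\1_{I_{n,k}}(S_t\chi)z\bigr).
\]
By Lemma~\ref{lem:basic}(b), $\norm{J_0}\leq c_{r,T}$. For $n\leq n_0$, the function $J_{n,k}z$
vanishes outside a time interval of length $2\abs{I_{n,k}}\leq1/d_n$. Hence
$\norm{J_{n,k}}\leq w_nd_n^{-1/r}$.

Put $\nu=\norm{wS_T\chi}_2\geq w(\zeta)$, and let $P\colon X\to\C^m$ be the adjoint of the isometry
$z\mapsto\nu^{-1}(S_T\chi)z$. The initial state $\chi z$ has the output
$J_0z+\sum_{n\leq n_0}\sum_kJ_{n,k}\Gamma_k^{d_n}z$. Applying $P\tilde H$, we obtain
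\[
 \nu\operatorname{Id}_{\C^m}=P\tilde HJ_0+\sum_{n=1}^{n_0}\sum_{k=1}^{2d_n}P\tilde HJ_{n,k}\Gamma_k^{d_n}.
\]
The modulus of a trace is at most the rank times the norm. We take traces and divide by $m$:
\[
 w(\zeta)\leq\norm{\tilde H}\Bigl(c_{r,T}+2\sum_{n=1}^\infty w_nd_n^{-1/r}\Bigr).
\]
By (S3) the terms of the series equal $w_n^{1-2/r+o(1)}$, so it converges because $r<2$. Letting
$\zeta\to\infty$ gives a contradiction. Thus there is no bounded linear control law via $L_q$ for
$q>2$.

Finally, let $\Lambda$ be a uniformly continuous control law via $L_q$. We linearize it by the
classical averaging argument; see \cite{Lin} and \cite[Chapter~7]{BL}. Uniform continuity implies
$\norm{\Lambda(z+x)-\Lambda(z)}\leq c(1+\norm x)$ for all $x,z\in X$. Let $\Lambda_0x$ be the weak$^*$
average of $z\mapsto\Lambda(z+x)-\Lambda(z)$ with respect to an invariant mean on the abelian group
$X$. Then $\Lambda_0$ is additive and bounded on the unit ball, hence bounded and real-linear.
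Every difference $\Lambda(z+x)-\Lambda(z)$ steers $x$ to zero, and by \eqref{eq:adjoint} so does
$\Lambda_0x$. Therefore $x\mapsto\frac12(\Lambda_0x-\ii\Lambda_0(\ii x))$ is a bounded linear control law,
which we have just excluded.
\end{proof}

\begin{remark}
The rate in \eqref{eq:GST} satisfies \eqref{eq:L}. Hence every Hilbert space system whose adjoint
satisfies the hypotheses of \cite[Theorem~2.1]{GST} has a bounded extension $\tilde H$ for every
$q\in(1,\infty]$. This includes the elliptic operators of \cite[Corollary~4.6]{GST} for $p=2$. We do
not claim that the extension can be chosen with the same norm as $H$, and we do not treat the
extension problem for these elliptic operators when $p\neq2$.
\end{remark}

\end{document}
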